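# Fixpoint Alternation and the Succinctness of Monadic Datalog over Trees

Claude

*Autonomous unpublished manuscript*

Over finite trees, monadic datalog defines all unary queries of monadic second-order logic. Nothing new therefore becomes expressible if predicates may be defined by nested least and greatest fixpoints. We ask whether such nesting makes programs shorter, and show that every level of it does so exponentially. For each fixed $d\ge1$, there are programs of size $O(n)$ and alternation depth $d+1$, over a fixed alphabet, such that all equivalent programs of alternation depth $d$ have size $2^{\Omega(n)}$, even if they use stratified negation. For fixed $d$ this is matched by a translation into ordinary monadic datalog of size $2^{O(n)}$. The lower bound is unconditional. It also applies to the number of states of two-way alternating parity automata on finite trees. The proof shows that alternation depth controls the degree of a polynomial, namely the communication needed per edge to evaluate a small program, as a function of the height of the tree.

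## 1. INTRODUCTION

Many query languages for finite trees have exactly the expressive power of monadic second-order logic (MSO). Gottlob and Koch [2004] proved that monadic datalog is one of them. A single least fixpoint of rules that pass information between adjacent nodes thus suffices for every MSO query.

A standard way to strengthen a rule language is to let some predicates denote greatest fixpoints, and to nest the two kinds of recursion [Guessarian et al. 2003]. For monadic datalog, this yields an equational form of the modal $\mu$-calculus with backward modalities, or equivalently two-way alternating parity automata [Vardi 1998]. On infinite trees, each additional alternation of fixpoints adds expressive power to the $\mu$-calculus [Bradfield 1998; Arnold 1999]. On finite trees, by the theorem of Gottlob and Koch, the hierarchy collapses to its lowest level.

This leaves a quantitative question. *Does the hierarchy still collapse if programs may grow only polynomially?*

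There are reasons to expect that it does. On infinite words, alternating parity automata with a fixed number of priorities translate into weak automata of polynomial size [Kupferman and Vardi 1998; Boker and Lehtinen 2018]. On finite trees, if rules only look downward, every cycle of dependencies stays inside one node, and a fixed number of nested fixpoints can be unrolled at polynomial cost. Moreover, the usual method of cutting a tree at one edge and bounding the communication between the two parts gives nothing here. Both acceptance and rejection by a parity automaton have short certificates across an edge, so the two-party communication complexity is polynomial in the size of the automaton [Aho et al. 1983].

Nevertheless, the answer is negative at every level. Our results are as follows.

—For each fixed $d\ge1$, programs of alternation depth $d+1$ are exponentially more succinct than programs of alternation depth $d$ (Theorem 5.1). The short programs use no negation, and their outermost fixpoint may be of either kind. The programs they are compared with may have any number of strata, with negation between strata.

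—For fixed $d$, the gap is as large as possible up to the constant in the exponent. Every program of alternation depth $d$ and size $n$ has an equivalent ordinary monadic datalog program of size $2^{O(n)}$ (Theorem 3.5).

—If the nodes of a tree of height $H$ are viewed as processors, a program of alternation depth $d$ and size $n$ can be evaluated with $O(n)^{d+1}H^{d-1}$ bits crossing each edge (Theorem 4.1). The exponent of $H$ is optimal among bounds polynomial in $n$. This exponent is what separates the levels.

The closest earlier work is that of Grohe and Schweikardt [2004], who compare the succinctness of MSO, several monadic fixpoint logics, and monadic datalog on finite trees. To our knowledge, no superpolynomial gap between two alternation depths $d\ge2$ and $d'>d$ was known on finite trees. Our lower bound borrows two tools from Boolean complexity. One is a function of Savický [2002], also studied by Kothari et al. [2015], that is easier to certify than to evaluate. The other is the simulation method of Raz and McKenzie [1999], in the form given by Chattopadhyay et al. [2019]. We prove the versions that we need.

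Section 2 collects facts about trees and fixpoint equations. Section 3 defines the language and gives the exponential upper bound. Section 4 presents the evaluation algorithm, Section 5 proves the hierarchy theorem, and Section 6 concludes.

## 2. PRELIMINARIES

Trees are finite and labeled from a fixed ranked alphabet. As in [Gottlob and Koch 2004], they are structures over the signature $\tau_{rk}$, which consists of root, leaf, the relations $\text{child}_i$, and the predicates $\text{label}_a$. Unranked trees are discussed in Remark 5.9. The *neighbors* of a node are its parent and its children. The *height* of a tree is the largest number of nodes on a path from the root to a leaf. Logarithms are binary.

A *system* consists of a finite set $V$ of variables and, for each $v\in V$, a priority in $\mathbb N$ and a monotone function $f_v:2^V\to\{0,1\}$. We write $f(Y)=\{v\mid f_v(Y)=1\}$.

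The meaning of a system is given by a game. At variable $v$, Prover chooses a set $Y$ with $f_v(Y)=1$, and Refuter chooses the next variable from $Y$. A player who cannot move loses. Prover wins an infinite play iff the highest priority seen infinitely often is even. The *solution* $S$ is the set of variables from which Prover has a winning strategy. Refuter has one from all other variables. Equivalently, $S$ is the nested fixpoint of $f$ in which odd priorities denote least fixpoints, even priorities denote greatest fixpoints, and higher priorities lie further out [Emerson and Jutla 1991; Arnold and Niwiński 2001].

For $A,X\subseteq V$, we may *freeze* $A$ at $X$: a play stops when it is at a variable of $A$, and Prover wins it iff that variable is in $X$. Let $Sol(A,X)$ be the set of variables from which Prover wins this game. It agrees with $X$ on $A$.

PROPOSITION 2.1 (FOLKLORE).

(1) *$f(S)=S$. The set $Sol(A,X)$ is monotone in $X$ and agrees with $f(Sol(A,X))$ outside $A$.*

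(2) *If $Y=Sol(A,X)$ and $A\subseteq B$, then $Sol(B,Y)=Y$. In particular, $Sol(B,S)=S$.*

(3) *Let the highest priority be odd, and let $A$ be the set of variables that have it. If $f(Sol(A,X))\cap A\subseteq X$, then $S\cap A\subseteq X$.*

(4) *The dual system, with functions $1-f_v(V\setminus Y)$ and all priorities increased by one, has solution $V\setminus S$.*

Part (2) holds because a winning strategy never leaves the winning region of its player. The other parts are immediate from the description by nested fixpoints.

We will identify solutions by the following criterion.

PROPOSITION 2.2. *Let $Z\subseteq V$, and let $G$ be a digraph on $V$ without edges between $Z$ and $V\setminus Z$. Suppose that for every $v$ and every $Y$ that agrees with $Z$ on the successors of $v$, we have $f_v(Y)=1$ iff $v\in Z$. Suppose also that the highest priority on a cycle of $G$ is even if the cycle lies in $Z$, and odd otherwise. Then $Z$ is the solution.*

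PROOF. At $v\in Z$, Prover chooses the set of successors of $v$. At $v\notin Z$, each legal choice of Prover contains a successor of $v$, which Refuter takes. In both cases the play follows $G$, and the respective player can always move. In an infinite play, the highest priority seen infinitely often is the highest priority on some cycle. □

Finally, $dt(F)$ denotes the least depth of a decision tree for a Boolean function $F$. If $F$ is not constant, an adversary can answer any $dt(F)-1$ queries to its variables so that both values of $F$ remain possible.

## 3. MONADIC DATALOG WITH PRIORITIES

### 3.1 Syntax and Semantics

A monadic datalog program is a finite set of constant-free rules $p(x)\leftarrow b_1,\dots,b_r$ whose intensional predicates are all unary. Its size $|\mathcal P|$ is the number of atom occurrences.

DEFINITION 3.1. A *parity program* is a monadic datalog program with a priority for each intensional predicate. On a tree it induces a system whose variables are the ground intensional atoms. Here $f_v(Y)=1$ iff some ground instance of a rule has head $v$, only true extensional atoms, and all its intensional body atoms in $Y$. An atom is *true* iff it belongs to the solution.

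A *program of alternation depth $d$* is a sequence of parity programs, called strata, each with at most $d$ distinct priorities. A stratum may use the predicates of earlier strata and their complements as extensional predicates. □

A distinguished predicate defines a unary query, and a tree is *accepted* if this predicate is true at its root. Ordinary monadic datalog is the case of one stratum with the single priority 1. Alternation depth 1 includes monadic datalog with stratified negation.

EXAMPLE 3.2. Finite trees admit infinite plays, because rules may look both down and up. With the rules

$$p(x)\leftarrow \text{child}_1(x,y),\,q(y).\qquad q(y)\leftarrow\text{child}_1(x,y),\,p(x).$$

the predicate $p$ holds at all inner nodes if the larger of the two priorities is even, and nowhere otherwise. □

A program is *local* if, in each rule, every variable other than the head variable is joined to the head variable by a binary atom. Likewise, a system is *local* if its variables are placed at the nodes of a tree and each $f_v$ depends only on variables at the node of $v$ and its neighbors.

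PROPOSITION 3.3. *Every program $\mathcal P$ of alternation depth $d$ has an equivalent local program of alternation depth $d$ with $O(|\mathcal P|)$ predicates.*

PROOF. We follow the normal form construction of [Gottlob and Koch 2004, Section 5]. In each rule, identify the variables that the binary atoms force to be equal, and discard the rule if these atoms are unsatisfiable. The remaining binary atoms form a forest. Root each component, choosing the head variable in its own component. For each variable, introduce a predicate that checks the part of the body rooted there. For a component without the head variable, introduce two more predicates, which propagate a match up to the root of the input tree and then down to all nodes.

Give the new predicates the lowest priority of their stratum. No cycle of ground dependencies consists of new atoms only. A strategy of Prover for passing through the new atoms amounts to choosing a ground instance of the old rule, and Refuter can then reach exactly the intensional body atoms of that instance. Hence the winners at the old atoms are unchanged. □

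### 3.2 Circuits and the Exponential Upper Bound

It is convenient to describe programs by circuits. A *tree circuit* places a Boolean circuit at each node. Which circuit is placed depends only on the labels and child positions of the node and its neighbors. Each wire is a constant or a conjunction, disjunction, or negation of wires at the same or neighboring nodes. Cycles are allowed.

The familiar *dual-rail* translation turns a tree circuit into a local program whose size is linear in the total size of the finitely many node circuits. Each wire $w$ gets two predicates $w^1$ and $w^0$, its *rails*. A conjunction $w=a\wedge b$ becomes

$$w^1\leftarrow a^1,b^1.\qquad w^0\leftarrow a^0.\qquad w^0\leftarrow b^0.$$

Disjunctions are dual, negations exchange the rails, and a constant $c$ yields a fact for $w^c$. Constantly many extensional atoms per rule select the nodes to which it applies.

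Consider an assignment of values to the wires on a given tree that satisfies all wire definitions. If wire $w$ has value $c$, we call $w^c$ its *right* rail and $w^{1-c}$ its *wrong* rail. A *support graph* has an edge from each wire to each of its inputs, except that a conjunction of value 0 may keep just one edge, to an input of value 0.

LEMMA 3.4. *Suppose that, on each cycle of a support graph, the highest priority of a right rail is even and the highest priority of a wrong rail is odd. Then exactly the right rails are true.*

PROOF. Apply Proposition 2.2 to two copies of the support graph, one on the right rails and one on the wrong rails. Its condition on the functions $f_v$ is immediate from the rules. □

THEOREM 3.5. *Fix $d$. Every program of alternation depth $d$ and size $n$ is equivalent to an ordinary monadic datalog program of size $2^{O(n)}$.*

PROOF. We summarize parts of the game in the manner of Walukiewicz [2001] and Obdržálek [2003]. Assume that the program is local, with $s=O(n)$ predicates, and consider one stratum. Prover need only choose sets of variables at the current node and its neighbors.

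For adjacent nodes $u,v$, consider the plays that start at a variable $a$ at $u$ and are stopped on reaching $v$. The *outcome* of a stopped play consists of the variable reached and the highest priority seen before. The *summary* of $(u,v)$ records, for each $a$ and each set $O$ of outcomes, whether Prover can ensure that she either wins without reaching $v$ or obtains an outcome in $O$. It has at most $s2^{sd}$ bits.

The part of the game on $u$'s side of the edge can be replaced by a small gadget. At $a$, Prover chooses a set $O$ allowed by the summary. Refuter chooses $(b,i)\in O$, and the play passes through priority $i$ to $b$. Prover's strategies translate in both directions. Given a strategy in the original game, she offers the set of outcomes it permits from the current history, and extends that history by a play with the outcome Refuter chooses. Conversely, she follows a strategy that witnesses the chosen set $O$. Both translations preserve the highest priority of each completed excursion.

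Consequently, the summary of $(u,v)$ is determined by the functions at $u$ and the summaries of $(w,u)$ for the neighbors $w\ne v$. The solution at $u$ is determined by these functions and all summaries of the form $(w,u)$. Each computation consists of solving $2^{O(sd)}$ parity games with $2^{O(sd)}$ positions and $d$ priorities. For fixed $d$, such games are solvable in polynomial time, so circuits of size $2^{O(s)}$ suffice.

Compute the summaries first toward the root and then away from it, and treat the strata in order. This gives a tree circuit without cycles. By Lemma 3.4, its dual-rail translation is correct with all priorities equal to 1. □

## 4. EVALUATION WITH LITTLE COMMUNICATION

We now regard the nodes of a tree as deterministic processors of unlimited power. Initially, each knows its label and its position. One processor has control at a time, and it passes control to a neighbor by sending a message. All messages have the same length. The computation starts and ends at the root. Its *load* is the largest number of bits that cross a single edge.

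THEOREM 4.1. *A local program of alternation depth $d$ with $s$ predicates can be evaluated on trees of height $H$ with load at most $(cs)^{d+1}H^{d-1}$, where $c$ depends only on the alphabet.*

Plain iteration of the outermost fixpoint may solve the inner fixpoints on the whole tree once for every ground atom. We avoid this by working in small subtrees first. Once they are stable, any further progress must involve the root of the subtree under examination, and it can be charged to that node.

LEMMA 4.2. *Consider a local system with at most $d$ priorities and at most $s$ variables per node, on a tree of height at most $H$. If each processor knows the functions of its own variables, then each can learn the solution at its node with at most $(8s)^dH^{d-1}$ messages of $O(s)$ bits per edge.*

PROOF. By Proposition 2.1(4), assume that the highest priority is odd. Let $A$ be the set of variables with this priority, and let $V_u$ be the set of variables in the subtree of $u$. Define

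$$\Phi_u(X)=V_u\cap f\bigl(Sol(A\cup(V\setminus V_u),\,X)\bigr).$$

This operator is monotone. By locality, it depends only on the part of $X$ in $A\cap V_u$ and at the parent of $u$. Call $u$ *stable* if $\Phi_u(X)\subseteq X$. We need three facts.

(a) *If $X\subseteq S$, then $\Phi_u(X)\subseteq S$.* Indeed, $\Phi_u(S)=V_u\cap S$ by Proposition 2.1(1) and (2).

(b) *If $X\subseteq S$ and the root is stable, then $X=S$.* Proposition 2.1(3) gives $X\cap A=S\cap A$. Hence $S=\Phi_{\text{root}}(X)\subseteq X$.

(c) *Let $w$ be a stable proper descendant of $u$. If $\Phi_u(X)\setminus X$ contains no variable at the parent of $w$, then it contains no variable of $V_w$.*

To prove (c), let $Y=Sol(A\cup(V\setminus V_u),X)$. This set agrees with $X$ on $A$ and with $\Phi_u(X)$ on $V_u\setminus A$. So $Y$ is contained in $X$ on all variables on which $\Phi_w$ depends. Proposition 2.1(2) gives $Y=Sol(A\cup(V\setminus V_w),Y)$, and therefore

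$$\Phi_u(X)\cap V_w=f(Y)\cap V_w=\Phi_w(Y)\subseteq\Phi_w(X)\subseteq X.$$

The algorithm starts with $X=\emptyset$ and with all nodes *pending*. As long as there is a pending node, it chooses a pending node $u$ without pending children and *examines* it by computing $\Phi_u(X)$.

—If $\Phi_u(X)\subseteq X$, then $u$ ceases to be pending.

—Otherwise, $\Phi_u(X)$ is added to $X$, and all children of nodes at which $X$ has grown become pending.

We claim that the parent of a pending node is always pending, and that all other nodes are stable. Suppose this holds when $u$ is examined. Then all proper descendants of $u$ are stable. The first case clearly preserves the claim. In the second case, (c) shows that if $X$ grows at a proper descendant of $u$, it also grows at the parent of that descendant. So $X$ grows at $u$, and the pending nodes remain closed under parents.

A node $w$ that is not pending afterwards is either incomparable with $u$, or is a proper descendant of $u$ at whose parent $X$ has not grown. In both cases $X$ is unchanged on $V_w$ and at the parent of $w$, so $w$ remains stable. This proves the claim.

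The set $X$ grows at most $s$ times at any node. Hence a node becomes pending at most $s+1$ times and is examined at most $2s+1$ times. The algorithm terminates, and then $X=S$ by (a) and (b).

It remains to count messages. Let $N_d$ bound their number per edge. Control moves down to pending children and returns when the child ceases to be pending. This takes at most $2(s+1)$ messages per edge. Each of them carries the sender's part of $X$.

If $d=1$, then $\Phi_u(X)=V_u\cap f(X)$, and the stable descendants of $u$ contribute nothing new. An examination changes $X$ only at $u$ and needs only the parts of $X$ at its neighbors, which $u$ has already received. Thus $N_1\le2(s+1)$.

If $d>1$, an examination of $u$ begins with a traversal of its subtree in which neighbors exchange their parts of $X$. After the frozen values are substituted, a local system with at most $d-1$ priorities remains on the subtree. It is solved recursively, and a second traversal lets the processors apply $f$ to the result. An edge lies in the subtrees of fewer than $H$ nodes, so

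$$N_d\le 2(s+1)+(2s+1)H(N_{d-1}+4).$$

Induction gives $N_d\le(8s)^dH^{d-1}$. □

PROOF OF THEOREM 4.1. Evaluate the strata in order by Lemma 4.2. Before each stratum, one traversal tells every processor the labels, child positions, and previously computed atoms of its neighbors. If the strata have $s_1,s_2,\dots$ predicates, each edge carries at most $2s+\sum_i(8s_i)^dH^{d-1}\le2(8s)^dH^{d-1}$ messages of $O(s)$ bits. □

## 5. THE HIERARCHY THEOREM

THEOREM 5.1. *There is a fixed ranked alphabet for which the following holds. For all $d,m\ge1$ with $2^m>d$, there is a local parity program $\mathcal P_{d,m}$ of size $O(dm)$ with $d+1$ priorities such that every program of alternation depth $d$ accepting the same trees has size*

$$\Omega\!\left(\frac{2^{m/(d+1)}}{dm}\right).$$

*The implied constants are absolute. The priorities of $\mathcal P_{d,m}$ may be chosen to be either $0,\dots,d$ or $1,\dots,d+1$.*

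We define a Boolean function by a self-referential condition and bound its decision tree complexity (Lemma 5.4). We then express it by a short program (Lemma 5.5) and turn the decision tree bound into a bound on load (Lemma 5.6). Throughout, let

$$D=2^m-1,\qquad h=3(m+1),\qquad b=4^h,\qquad \varepsilon=(3/4)^h\le\frac1{2D}.$$

### 5.1 Consistent Markings

Every string in $\{0,1\}^4$ matches exactly one of the eight patterns

$$*000,\qquad *111,\qquad a01{*},\qquad a{*}01,\qquad a1{*}0\qquad(a\in\{0,1\}).$$

A *selector* has four input bits. It *uses* the three positions fixed by the matching pattern, and its output $g$ is the parity of the bits in these positions. Thus $g(y)=y_2$ if $y_2=y_3=y_4$, and $g(y)=1\oplus y_1$ otherwise. Up to the negation of $y_1$, this is the function of Savický [2002]. The three cyclic patterns go back to Berry [1978].

We have $dt(g)=4$. The adversary answers 0, except that it answers 1 to the last of $y_2,y_3,y_4$ if $y_1$ has not yet been queried. After three queries, both values remain possible.

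Arrange selectors in a complete 4-ary tree with $h$ levels and $b$ inputs, and let $g^h$ be its output. Let $U(y)$ be the set of input positions whose path to the top is used at every selector. Induction on $h$ gives $|U(y)|=\varepsilon b$ and $g^h(y)=\bigoplus_{w\in U(y)}y_w$, as well as

$$\text{if } y' \text{ agrees with } y \text{ on } U(y),\text{ then } U(y')=U(y).\tag{1}$$

Also $dt(g^h)=b$. To see this, play the adversary for $g^{h-1}$ in each of the four subtrees. At the last query to a subtree, give it the value demanded by the adversary for $g$.

Now consider a complete $b$-ary tree with levels $0,\dots,D$. We call its nodes *stations*, the children of a station its *successors*, and the $L=b^D$ stations at level $D$ *terminals*.

A *marking* is a set of stations other than the root. Under a marking, the *key* of a station $u$ lists the levels of the marked stations on the path from the root to $u$, including $u$, and is cut off after $d$ entries. We write keys as strings of $dm$ bits, with zeros for missing entries.

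The input consists of a bit $z_{\ell,\kappa}$ for every terminal $\ell$ and every $\kappa\in\{0,1\}^{dm}$. The *value* of a station is the parity of the bits $z_{\ell,\text{key}(\ell)}$ over all terminals $\ell$ in its subtree. A marking is *consistent* if, at every nonterminal station, the set of marked successors is $U(x)$, where $x$ is the vector of the successors' values.

The definition is circular, since the marks determine the values and the values determine the marks. Still, it always has exactly one solution. For Berry's three patterns, a phenomenon of this kind appears in [Baumeler and Wolf 2016].

LEMMA 5.2. *Every input has exactly one consistent marking.*

PROOF. We show, from the terminals upward, that if a station $u$ is given a key $\kappa$, then its proper descendants have exactly one consistent marking. Let $F(u,\kappa)$ be the resulting value of $u$. For a terminal, this is $z_{u,\kappa}$.

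For a nonterminal $u$, let $\kappa'$ be the key that a marked successor would receive. For each successor $w$, put

$$y_w=F(w,\kappa'),\qquad r_w=F(w,\kappa).$$

If the set $B$ of successors is marked, their value vector $x$ agrees with $y$ on $B$ and with $r$ elsewhere. By (1), $B=U(x)$ implies $B=U(y)$, and conversely. So $B=U(y)$ is the only consistent choice, and

$$F(u,\kappa)=g^h(y)\oplus\bigoplus_{w\notin U(y)}r_w.\tag{2}$$

This completes the induction. □

Let $F(z)$ be the value of the root under the consistent marking.

EXAMPLE 5.3. For illustration, take $D=h=1$. There are four terminals. Terminal $w$ contributes $y_w$ if it is marked and $r_w$ otherwise. If $y=1011$, the matching pattern is $101*$, the first three terminals are marked, and $F=r_4$. The bit $y_4$ is not needed to verify this marking. Yet a decision tree that has to find the marking can be forced to read all of $y$. □

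LEMMA 5.4. *$dt(F)\ge\frac L2\binom Dd$.*

PROOF. Let $q_j(i)$ be the minimum of $dt(F(u,\kappa))/b^i$ over all stations $u$ at level $D-i$ and all lists $\kappa$ of $d-j$ positive entries, none larger than the level of $u$. A minimum over the empty set is $\infty$. We have $q_j(0)\ge1$. Also $q_0(i)\ge1$, because a full key no longer changes, so that $F(u,\kappa)$ is a parity of $b^i$ variables. For $i,j\ge1$, we show that

$$q_j(i)\ge q_{j-1}(i-1)+(1-\varepsilon)\,q_j(i-1).\tag{3}$$

By induction, (3) also shows that none of the functions involved is constant.

The $2b$ functions $y_w$ and $r_w$ in (2) depend on pairwise disjoint sets of variables. For different successors this is clear. For the same successor $w$, the keys relevant to $y_w$ continue $\kappa$ with the level of $w$, whereas those relevant to $r_w$ continue it with a larger level or not at all.

Run an optimal adversary for each of these functions. When one of them, say $\varphi$, receives its $dt(\varphi)$-th query, *settle* it: fix all its remaining variables so that it takes a value of our choice. Each $r_w$ is settled to 0. Each $y_w$ is settled to the value given by the adversary for $g^h$, and the last of them to an arbitrary value.

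While some $y_w$ is unsettled, both values of (2) are possible, since all $r_w$ can still be made 0. When all $y_w$ are settled, both values remain possible as long as some $r_w$ with $w\notin U(y)$ is unsettled. A decision tree must therefore settle all $b$ functions $y_w$ and at least $(1-\varepsilon)b$ functions $r_w$. This proves (3).

Pascal's identity now gives $q_j(i)\ge(1-\varepsilon)^i\binom ij$. Finally, $(1-\varepsilon)^D\ge1-\varepsilon D\ge1/2$. □

### 5.2 A Short Program with $d+1$ Priorities

Let $M=2^{dm}$ and $\lambda=2dm+20$. We represent each input bit as an inner product over $\mathbb F_2$,

$$z_{\ell,\kappa}=\langle\alpha_{\ell,\kappa},\beta_{\ell,\kappa}\rangle,\qquad\alpha_{\ell,\kappa},\beta_{\ell,\kappa}\in\mathbb F_2^\lambda.$$

The tree $t(\alpha,\beta)$ is built as follows, with a separate label for each kind of node.

—Stations have rank 1. Below a nonterminal station there are $h$ levels of selectors of rank 4, and below these are its $b$ successors.

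—Below a terminal $\ell$ there is a *product node* of rank 2. Its subtrees are two *tables*, one for $\alpha_\ell$ and one for $\beta_\ell$.

—A table consists of $dm$ complete levels of binary *lookup nodes*. The path with address $\kappa$ leads to a chain of $\lambda$ unary nodes labeled 0 or 1, which spell the vector for $\kappa$, followed by a leaf.

There are seven labels in all. Only the labels in the chains depend on $\alpha$ and $\beta$. Since $d\le D$, the height is $O(Dm)$.

LEMMA 5.5. *For each $e\in\{0,1\}$, there is a local parity program $\mathcal P_{d,m}$ of size $O(dm)$ with priorities $e,\dots,e+d$ that accepts $t(\alpha,\beta)$ iff $F(z)=1$.*

PROOF. We write the definition of consistency as a tree circuit. Each station other than the root has $d$ copies $mark_0,\dots,mark_{d-1}$ of its mark. The copies will differ only in their priorities.

(i) *Levels and keys travel down.* Both are zero at the root, and selectors copy them. Every other station increments the level. It computes wires $len_j$, for $0\le j<d$, which say that the inherited key has exactly $j$ entries. It appends its level to the key iff
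$$\bigvee_{j<d}(len_j\wedge mark_j).$$

(ii) *Tables are read.* A product node passes the key to both tables. A lookup node uses the first bit it receives to choose between the vectors returned by its children, and passes on the remaining bits. A chain assembles its vector by shifting bits upward.

(iii) *Values travel up.* At a product node, the wire $val$ is the inner product of the two returned vectors. At a station or selector, it is the parity of the $val$ wires of the children.

(iv) *Selectors are evaluated.* The inputs of a selector are the $out$ wires of its children, where $out=val$ at a station. For each of the eight patterns there is a *pattern wire*, a conjunction of three literals. The wire $out$ and the wires $use_1,\dots,use_4$, which indicate the used positions, are disjunctions of pattern wires.

(v) *Marks are set.* The wire $active$ is 1 at a selector directly below a station. At the $a$-th child of a selector, it is the conjunction of the selector's wires $active$ and $use_a$. At a station other than the root, every $mark_j$ is a copy of $active$.

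Each node circuit has size $O(dm)$. Let $\mathcal P_{d,m}$ be the dual-rail translation, with query predicate $val^1$. Of the two numbers

$$e+d-j-1\qquad\text{and}\qquad e+d-j,$$

the even one is the priority of $mark_j^1$ and the odd one that of $mark_j^0$. All other predicates have priority $e$.

Every cycle of the circuit contains a mark wire. Set the mark wires according to the consistent marking and evaluate the others. By consistency, this assignment satisfies all wire definitions, and $val$ has value $F(z)$ at the root. We verify the hypothesis of Lemma 3.4. In the support graph, we keep all edges except in three cases.

—If $len_j=0$, then $len_j\wedge mark_j$ keeps only $len_j$.

—If $active=0$, then $active\wedge use_a$ keeps only $active$.

—A pattern wire of value 0 keeps only a false literal at a used position. Such a literal exists, because two distinct patterns conflict at a position fixed by both.

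Follow a path in this graph from a mark wire at a station $w$. By the last two cases, it can leave the selectors above $w$ only through the $val$ wire of a *marked* station $w'$ with the same predecessor as $w$. From there it descends to a terminal and then ascends along key wires. Thus the next mark wire on the path belongs to a station $x$ *comparable* with $w'$, that is, to $w'$, an ancestor of it, or a descendant of it. By the first case, this wire is $mark_{j(x)}$, where $j(x)$ is the number of marked proper ancestors of $x$.

Now consider a cycle. Among the stations whose mark wires lie on it, choose $w$ of least level, and let $u$ be its predecessor. Let $R$ consist of the marked successors of $u$ and the stations below them.

If the cycle is at a successor of $u$, the next station is comparable with a marked successor of $u$. If the cycle is strictly below a marked successor $w'$ of $u$, the next station is comparable with a descendant of $w'$. In both cases its level is at least that of $w$, so it lies in $R$. Going around the cycle, we find that all its stations lie in $R$. In particular, $w$ is marked.

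Let $j=j(w)$. Every mark wire on the cycle is either $mark_j$ at a marked successor of $u$, where its value is 1, or has an index larger than $j$. The rails of $mark_j$ have priority at least $e+d-j-1$, and all other rails on the cycle have priority at most $e+d-j-1$. Hence the highest priority of a right rail is that of $mark_j^1$, which is even. The highest priority of a wrong rail is that of $mark_j^0$, which is odd. Lemma 3.4 applies. □

### 5.3 From Decision Trees to Communication

A message sent by a table may depend on all its entries, so Lemma 5.4 does not bound the load directly. The two-party simulation theorem for inner products [Chattopadhyay et al. 2019] needs vectors of length logarithmic in the *total* number of variables. Here that would be exponential in $m$. Its proof, however, can be run separately at each terminal, and then length $O(\log M)$ suffices.

Consider $2L$ players, each of whom holds one table. In a *protocol*, the players announce bits. The earlier announcements determine who speaks next, and each bit is a function of these announcements and the speaker's table. The announcements determine the output.

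LEMMA 5.6. *If a protocol computes $F(z)$ for all $\alpha,\beta$ with at most $C$ bits in total, then $dt(F)\le2C$.*

PROOF. Let $\Lambda=\mathbb F_2^\lambda$ and $\theta=1/(32M)$. We first construct, for $c\in\{0,1\}$, random sets $R_1,R_2\subseteq\Lambda$ such that

—the inner product is $c$ throughout $R_1\times R_2$, and

—each of $R_1,R_2$ misses any given set of at least $\theta|\Lambda|$ vectors with probability at most $1/8$.

Let $T$ be a uniformly random invertible matrix and let $\mathbf e_i$ be the unit vectors. Put

$$R_1=T\bigl(\mathbf e_1+\mathrm{span}(\mathbf e_3,\dots,\mathbf e_{\lambda/2+1})\bigr),\qquad
R_2=(T^{\top})^{-1}\bigl(c\,\mathbf e_1+\mathbf e_2+\mathrm{span}(\mathbf e_{\lambda/2+2},\dots,\mathbf e_\lambda)\bigr).$$

The first property is clear. For the second, a random invertible matrix maps two distinct nonzero vectors to a uniformly random pair of distinct nonzero vectors. So the number of elements of $R_1$ or $R_2$ in the given set has variance at most its mean. The mean is at least $2^{\lambda/2-1}\theta/2=8$, and Chebyshev's inequality gives the bound.

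Our decision tree walks through the protocol. For each terminal $\ell$, let $I_\ell$ be the set of those $\kappa$ for which $z_{\ell,\kappa}$ has not been queried. For each player we maintain a nonempty set $Z$ of tables. Every choice of tables from these sets is consistent with the announcements and query answers so far.

For a player at $\ell$, let $Z'\subseteq\Lambda^{I_\ell}$ be the projection of $Z$ to the unqueried coordinates. A *line* in direction $\kappa\in I_\ell$ is a maximal nonempty subset of $Z'$ whose elements agree outside $\kappa$. Let $n_\kappa$ be the number of these lines. We maintain that $Z'$ is *thick*, meaning that every line has at least $\theta|\Lambda|$ elements. Call $\kappa$ *sparse* for the player if $|Z'|<n_\kappa|\Lambda|/8$. The *deficiency* of the player is $\lambda|I_\ell|-\log|Z'|$. It is nonnegative, and it is zero at the start, when $Z$ contains all tables.

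(*Query step.*) Suppose that $\kappa$ is sparse for a player at $\ell$. Query $z_{\ell,\kappa}$, and let $c$ be the answer. Identify each line in direction $\kappa$ with its set of entries at $\kappa$. By Markov's inequality, we can choose $R_1$ and $R_2$ for $c$ so that each meets at least half of the lines of the respective player at $\ell$. Restrict the two players to tables whose entry at $\kappa$ lies in $R_1$ and $R_2$, respectively, and remove $\kappa$ from $I_\ell$.

Thickness is preserved, because a line in another direction has a constant entry at $\kappa$ and so survives entirely or not at all. Each new projection has at least $n_\kappa/2$ elements. Since $|Z'|\le n_\kappa|\Lambda|$, neither deficiency grows by more than 1. For a player for whom $\kappa$ was sparse, it falls by more than 2. The total deficiency therefore falls by more than 1.

(*Announcement step.*) Suppose that no player has a sparse coordinate. For the next speaker, choose a bit such that the tables in $Z$ that announce it project onto at least half of $Z'$. From this projection, repeatedly delete lines with fewer than $\theta|\Lambda|$ elements. The number of deleted elements is at most

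$$\sum_{\kappa\in I_\ell}n_\kappa\,\theta|\Lambda|\le 8M\theta|Z'|=|Z'|/4.$$

Keep the tables that announce the chosen bit and project into the remainder. The new projection is thick, and the deficiency grows by at most 2.

There are at most $C$ announcement steps, and hence at most $2C$ queries. When the protocol ends, the decision tree returns its output. To see that this is $F(z)$, perform the restriction of the query step for all remaining coordinates, with their actual values in $z$. This requires only thickness. We obtain tables that represent $z$ and produce the same announcements. □

COROLLARY 5.7. *Every algorithm in the model of Section 4 that computes $F(z)$ at the root of all trees $t(\alpha,\beta)$ has load at least $\frac18\binom Dd$ on one of them.*

PROOF. Let $B$ bound the load. Each table is attached to the rest of the tree by a single edge. Its player simulates the processors in the table and announces the messages they send over this edge. The rest of the tree is fixed, so everyone can simulate it from the announcements. This protocol uses at most $2LB$ bits. Lemmas 5.4 and 5.6 give $\frac L2\binom Dd\le4LB$. □

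PROOF OF THEOREM 5.1. Take $\mathcal P_{d,m}$ from Lemma 5.5, and let $\mathcal Q$ be a program of alternation depth $d$ that accepts the same trees. By Proposition 3.3, it has a local equivalent with $s=O(|\mathcal Q|)$ predicates. The trees $t(\alpha,\beta)$ have height $O(Dm)$. For a suitable absolute constant $c\ge1$, Theorem 4.1 and Corollary 5.7 give

$$(cs)^{d+1}(cDm)^{d-1}\ \ge\ \frac18\binom Dd\ \ge\ \frac{D^d}{8d^d}.$$

Hence $(cs)^{d+1}\ge D/(8(cdm)^d)$, and so $s=\Omega(D^{1/(d+1)}/(dm))$. □

For fixed $d$, the program $\mathcal P_{d,m}$ has size $O(\log D)$ and needs load $\Omega(D^d)$ at height $O(D\log D)$. Thus, for every fixed alternation depth, the exponent of $H$ in Theorem 4.1 cannot be lowered while the dependence on $s$ remains polynomial.

The argument counts only the predicates of a local program, not its rules. It therefore applies to two-way alternating parity tree automata. Their transitions are positive Boolean formulae over pairs of a direction and a state. As is usual for tree-walking devices, we let them see the label and the child position of the current node.

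COROLLARY 5.8. *For each fixed $d\ge1$ and all $n$, there is a two-way alternating parity automaton with $O(n)$ states and $d+1$ priorities such that every such automaton with $d$ priorities that accepts the same finite trees has $2^{\Omega(n)}$ states.*

PROOF. The local program $\mathcal P_{d,n}$ is such an automaton, once constantly many states are added to test labels and child positions of neighbors. Conversely, an automaton with $s$ states induces a local system with $s$ variables per node. Apply Lemma 4.2 and Corollary 5.7 as above. □

REMARK 5.9. Theorem 5.1 also holds over the signature $\tau_{ur}$ of [Gottlob and Koch 2004], which represents unranked trees by firstchild and nextsibling. In $\mathcal P_{d,m}$, each $\text{child}_i$ atom becomes a path of at most four atoms, and Proposition 3.3 restores locality. That proposition and Theorem 4.1 apply to the binary tree formed by the two relations, whose height is at most four times as large. In Corollary 5.7, a player now simulates the proper descendants of the root of its table, which are attached by a single firstchild edge. □

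## 6. SUMMARY AND CONCLUSIONS

Over finite trees, nested least and greatest fixpoints define no more than monadic datalog does. In terms of program size, however, the whole alternation hierarchy survives. For every fixed $d$, passing from alternation depth $d+1$ to alternation depth $d$ costs $2^{\Theta(n)}$ in the worst case. Up to the constant in the exponent, removing one alternation is as expensive as removing all of them.

Two questions remain open. Our construction relies on branching, and we do not know whether the hierarchy has exponential gaps on finite words. Also, our short programs share intermediate predicates. We have not determined the exact gaps for $\mu$-calculus formulae written without sharing.
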